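# Computation of Rate-Distortion and Capacity-Cost Functions with Two-Sided Information: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** General algorithms for rate-distortion and capacity-cost functions with side information optimize over exponentially many Shannon strategies. We determine for which distortion measures and channels this cost can be avoided. A finite rational distortion measure or channel is fixed, and the source letter or channel state is known to the encoder. The input to the computation is the joint law of the encoder's and decoder's observations and, for channels, the input costs. There are four problems: source or channel coding, with causal or non-causal side information. For each we give an explicit condition under which the function is computable in polynomial time, and we prove that it is otherwise NP-hard to approximate within a constant additive error. In the causal problems, the tractable cases include all binary sources, binary reconstruction alphabets and binary-output channels, and they admit exact convex formulas of polynomial size. In the non-causal problems, only trivial distortion measures and essentially deterministic channels are tractable, unless P = NP.

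## I. Introduction

The limits of coding with side information have single-letter formulas. For channels these are due to Shannon [2] and to Gelfand and Pinsker [3]. For sources they are due to Wyner and Ziv [4] and to Weissman and El Gamal [5]. Two-sided information and function computing were treated in [6], [7]. Each formula involves an auxiliary random variable together with an encoding or decoding map, which makes it difficult to evaluate.

Yuan, Guo, Huang and Jin [1] wrote the rate-distortion problems and the non-causal capacity-cost problem as instances of one convex program on a bipartite graph. One side of the graph consists of Shannon strategies, and its size is exponential in a side-information alphabet. They reduced this size in special cases, and introduced deflation to reduce it during the computation. Their work leaves a basic question: for which problems can the exponential cost be removed altogether?

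In this work, we answer the question for every finite rational distortion measure and channel, when the source letter or channel state is known to the encoder and costs are part of the input.

### A. Previous Methods

The Blahut–Arimoto type algorithms in [1], [8], [9], [10] enumerate strategies, decoding maps or independent sets. Small auxiliary alphabets are known to suffice for deterministic channels with non-causal state information [11, Ch. 7]. They also suffice for binary-output Gelfand–Pinsker channels with no cost constraint and no decoder side information [12]. Bruno and Vaccaro proved NP-hardness for the information bottleneck, the privacy funnel and Wyner's common information [13], [14].

The model for our classification is the theorem of Thapper and Živný [15]: a finite-valued constraint satisfaction problem is either solved by a relaxation over marginals or can express Max-Cut. That theorem concerns a sum of bounded-arity terms optimized over one assignment, so it does not apply directly here. We also borrow the extension of submodular functions to probability measures [16], [17], monotone comparative statics [18], and quadratic expansions of information quantities [19].

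### B. Our Contributions

1) We prove four dichotomies (Theorem 1). The table lists the polynomial-time cases, which are defined in Section II. Every other case is NP-hard to approximate within an additive constant.

| | Causal | Non-causal |
|---|---|---|
| Distortion measure | balanced | trivial |
| Channel | acute | separated |

2) For balanced distortion measures, we express the causal rate-distortion function by a convex program with one distribution for each decoder observation (Theorem 2). The formula is exact for all sources if and only if the measure is balanced. Acute channels have an analogous formula (Theorem 3).

3) We locate the hardness in the simplest models. With two-sided information, the Wyner–Ziv function is hard under binary Hamming distortion. The Gelfand–Pinsker capacity-cost function is hard for a binary symmetric channel with rational crossover probability in $(0,\frac12)$. The causal versions of both are tractable.

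### Notations

Alphabets are finite and logarithms are natural. A function on a product of chains is *supermodular* if $g(u\vee v)+g(u\wedge v)\ge g(u)+g(v)$. Equivalently, its mixed differences in every two coordinates are nonnegative [18]. Random variables are *comonotone* if they are nondecreasing functions of one uniform variable on $(0,1)$. For a graph $G$ with at least one edge, $\mathrm{mc}(G)$ is the largest fraction of edges in a cut.

## II. The Four Problems and Their Classification

The encoder observes $X$ and the decoder observes $Y$, where $(X,Y)\sim p(x,y)$ has positive marginals. These are $S_1$ and $S_2$ in [1]. The source letter or channel state is $Z=f(X)\in\mathcal Z$, and we call $f(x)$ the *label* of $x$. The auxiliary variable always satisfies $U-X-Y$.

### A. Rate-Distortion Problems

Let $d:\mathcal Z\times\mathcal A\to\mathbb Q_{\ge0}$ be a distortion measure. A strategy is a vector $u\in\mathcal A^{\mathcal Y}$. By [1, Lemmas 1 and 3], the causal and non-causal rate-distortion functions are

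$$R_c(D)=\min I(U;X),\qquad R_n(D)=\min\,[I(U;X)-I(U;Y)],$$

both subject to $\mathbb E\,d(Z,U_Y)\le D$.

Define the *risk polyhedron* and the *Bayes risk* by

$$P_d=\mathrm{conv}\{d(\cdot,a):a\in\mathcal A\}+\mathbb R_{\ge0}^{\mathcal Z},\qquad h(\pi)=\min_a\langle\pi,d(\cdot,a)\rangle\quad(\pi\ge0).$$

For $\pi>0$, let $\mathrm{Opt}(\pi)$ be the face of $P_d$ that minimizes $\langle\pi,\cdot\rangle$. This face is bounded, and every bounded face arises from a positive rational $\pi$. Given $\sigma:\mathcal Z\to\{\pm1\}$, write $v\preceq v'$ if $\sigma(z)(v'_z-v_z)\ge0$ for all $z$.

**Definition 1.** The measure $d$ is *trivial* if $P_d$ has one vertex. It is *balanced* if, for some $\sigma$, the endpoints of every bounded edge of $P_d$ are comparable under $\preceq$.

Balance means that the labels split into two groups. Each switch between adjacent Bayes decisions weakly helps all of one group and weakly hurts all of the other.

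### B. Capacity-Cost Problems

Let $K(o|a,z)$ be a rational channel with input $a$, state $z$ and output $o$, and let $b(x,a)\ge0$ be a cost. A strategy is a vector $u\in\mathcal A^{\mathcal X}$. Given $(U,X,Y)$, the output $O$ has law $K(\cdot|U_X,Z)$. By [1, Lemma 2], the non-causal capacity-cost function is

$$C_n(B)=\max\,[I(U;O,Y)-I(U;X)]\quad\text{subject to }\mathbb E\,b(X,U_X)\le B.$$

The causal function $C_c(B)$ is the same maximum with $U$ independent of $X$ [2], [11].

Call the distributions $K(\cdot|a,z)$ *rows*, and discard outputs that no row reaches. Let $\mathcal K$ be the set of strictly positive convex combinations of rows, in the sense that every output has positive probability. For $\nu\in\mathcal K$, put $\langle e,e'\rangle_\nu=\sum_o e(o)e'(o)/\nu(o)$.

**Definition 2.** The channel is *acute* if $\mathcal A$ has a total order $<_z$ for each state $z$ such that

$$\big\langle K(\cdot|a_2,z)-K(\cdot|a_1,z),\ K(\cdot|a_2',z')-K(\cdot|a_1',z')\big\rangle_\nu\ge0$$

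whenever $a_1<_za_2$, $a_1'<_{z'}a_2'$ and $\nu\in\mathcal K$.

**Definition 3.** Form a graph on all rows by joining two rows whose supports intersect. The channel is *separated* if, for each state, unequal rows of that state lie in different components.

Every deterministic channel is separated.

### C. The Classification

Fix $d$ or $K$. An instance consists of $\mathcal X,\mathcal Y,f$, a rational $p$, and either a feasible rational $D$, or rational costs $b$ and a feasible rational $B$.

A function is *tractable* if a deterministic algorithm computes it within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. It is *hard* if there is a constant $\varepsilon_0>0$, depending only on $d$ or $K$, such that a polynomial-time algorithm with additive error $\varepsilon_0$ would imply P = NP.

**Theorem 1.** *For every fixed finite rational $d$ and $K$, the following hold.*

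i) *$R_c$ is tractable if $d$ is balanced, and hard otherwise.*

ii) *$R_n$ is tractable if $d$ is trivial, and hard otherwise.*

iii) *$C_c$ is tractable if $K$ is acute, and hard otherwise.*

iv) *$C_n$ is tractable if $K$ is separated, and hard otherwise.*

v) *If the label may be a function $f(x,y)$ of both observations, then $R_c$ and $R_n$ are hard for every nontrivial $d$.*

For trivial $d$, both rates vanish at every feasible $D$. The other tractable cases are treated in Section III, and the hard cases in Section IV.

## III. Convex Characterizations of the Tractable Cases

### A. Preliminaries

For a channel $p(w|u,x)$ and a loss $l(x,u)$, the partial minimizations in [1, Sec. V] give

$$\max_{p(u|x)}\big[I(U;W)-I(U;X)-\mathbb E\,l(X,U)\big]=\max_{r(u|w)}\sum_xp(x)\log\sum_ue^{-l(x,u)}\prod_wr(u|w)^{p(w|u,x)}.\tag{1}$$

We use two further standard facts.

**Lemma 1** (Lorentz [20], Tchen [21]). *Let $g$ be supermodular on a product of finite chains. Among all joint laws with given marginals, the comonotone law maximizes $\mathbb E\,g$. The maximum is concave in the marginals.*

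The concavity follows by mixing joint laws.

**Lemma 2** (Ellipsoid method [22, Sec. 4.3]). *Let $g$ be convex on a rational polytope given by inequalities, with $|g|\le M$. Suppose that $g$ can be evaluated within $\delta$ at rational points, in time polynomial in the input length and $\log(1/\delta)$. Then $\inf g$ can be computed within $\varepsilon$ in time polynomial in the input length, $\log M$ and $\log(1/\varepsilon)$.*

No Lipschitz assumption is needed. Shrinking the polytope by the factor $1-\varepsilon/(4M)$ about a relative interior point changes the infimum by at most $\varepsilon/2$. On the smaller polytope, $g$ has a Lipschitz constant of polynomial bit length.

### B. Balanced Distortion Measures

For $y\in\mathcal Y$ and $\mu\in\mathbb R_{\ge0}^{\mathcal X}$, define

$$h_y(\mu)=\min_a\sum_xp(x,y)\,\mu_x\,d(f(x),a).$$

The following lemma is proved in Appendix A.

**Lemma 3.** *Let $d$ be balanced with signs $\sigma$. Then $-h_y$ is supermodular when each coordinate $x$ is ordered by the value of $\sigma(f(x))\mu_x$.*

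Let $m=(m_y)_{y\in\mathcal Y}$ be a family of distributions on $\mathcal A$. Let $Q_{y,z}$ be the nondecreasing quantile function of $d(z,A)$ for $A\sim m_y$. For $s\ge0$, define

$$\Lambda_x(m)=\int_0^1\exp\Big(-s\sum_yp(y|x)\,Q_{y,f(x)}(\tau)\Big)d\tau,\qquad\Gamma_s(m)=-\sum_xp(x)\log\Lambda_x(m).$$

**Theorem 2.** *The function $\Gamma_s$ is convex. If $d$ is balanced, then for every instance and every $s\ge0$,*

$$\min_D\,[R_c(D)+sD]=\min_m\Gamma_s(m),\tag{2}$$

*and $R_c$ is tractable, even when $d$ is part of the input. If $d$ is not balanced, then (2) fails for some instance and some $s$.*

The proof is in Appendix B, except for the last assertion, which is proved in Appendix E-A.

*Remark 1.* The program (2) has $|\mathcal Y||\mathcal A|$ variables, whereas the strategy formulation has $|\mathcal X||\mathcal A|^{|\mathcal Y|}$. In (2), each $x$ chooses its own best coupling of the marginals $m_y$. These couplings can be incompatible even for balanced $d$. The proof therefore rearranges the encoder's likelihoods and then chooses a new decoder.

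### C. Acute and Separated Channels

Let $m=(m_x)_{x\in\mathcal X}$ be a family of input distributions. Let $u^m_x(\tau)$ be the quantile function of $m_x$ in the order $<_{f(x)}$. Put

$$\phi(u)=-\sum_yp(y)\,H\Big(\sum_xp(x|y)K(\cdot|u_x,f(x))\Big).$$

**Theorem 3.** *In the following maxima, $m$ has expected cost at most $B$, and entropies are evaluated with input $A\sim m_X$.*

i) *If $K$ is acute, then*

$$C_c(B)=\max_m\Big[H(O|Y)+\int_0^1\phi(u^m(\tau))\,d\tau\Big].$$

ii) *If $K$ is separated and $N$ is the component of the row $K(\cdot|A,Z)$, then $C_n(B)=\max_mH(N|X)$.*

*Both objectives are concave, and both functions are tractable. The channel may be part of the input, provided that its orders are supplied in case i).*

The proof is in Appendix C. Part ii) is a slight extension of the known formula for deterministic channels [11, Ch. 7].

## IV. Hardness of the Remaining Cases

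### A. Gluing

A *gadget* is a fixed instance with two *terminals*. For sources, the terminals are decoder letters with the same posterior on $\mathcal Z$. For channels, they are encoder letters with the same label and costs.

Given a graph $G$, orient its edges arbitrarily. Choose an edge $ij$ uniformly, draw $(X,Y)$ from the gadget, and tag both letters with $ij$. There are two exceptions: the terminals are renamed $i$ and $j$, and a special decoder letter $*$, if present, is left untagged. This defines the *glued instance*. Each of its strategies $u$ restricts to a gadget strategy $u|_{ij}$ on every edge.

**Theorem 4.** *In every case that Theorem 1 declares hard, and for every $\delta>0$, there are a rational gadget and constants $\alpha$ and $\beta>0$ such that*

$$|\Psi(G)-\alpha-\beta\,\mathrm{mc}(G)|\le\delta\beta\quad\text{for all }G.$$

*For channels, $\Psi(G)$ is the capacity of the glued instance at $B=0$, and the costs lie in $\{0,1\}$. For sources, $\Psi(G)=-\min_D[R(D)+tD]$ with a fixed rational $t\in(0,1)$.*

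The proof is in Appendix E. The theorem gives the hardness claims as follows. Approximating $\mathrm{mc}(G)$ within a sufficiently small additive constant is NP-hard [23]. So an approximation of $\Psi(G)$ within $\delta\beta$ is NP-hard for small $\delta$. For sources, $R$ is nonincreasing, so $\Psi(G)$ is obtained within $2\varepsilon_0$ from $\varepsilon_0$-approximations of $R$ on a grid of spacing $\varepsilon_0$.

### B. Local Expansion

Three of the four reductions use (1) with a small parameter $t$. Their gadgets have one of two types.

*Source type.* Delete duplicate reconstruction letters and those that are not vertices of $P_d$. This does not change the Bayes risk or either rate-distortion function. Each decoder letter $y$ has a positive posterior $\pi_y$ on $\mathcal Z$, and $\mathrm{Opt}(\pi_y)$ is an edge or a vertex. Write its endpoints as $\bar d_y\pm e_y$, with $e_y=0$ for a vertex. Set

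$$l_t(x,u)=t\,\xi_u(x),\qquad\xi_u(x)=\sum_yp(y|x)\big[d(f(x),u_y)-\bar d_y(f(x))\big].$$

Take $W=Y$ in the non-causal problem, and the constant $W=*$ in the causal problem. Let $p_t=p$, let $\nu_t$ be the law of $W$, and let $w_*=*$. A strategy is *tied* if $d(\cdot,u_y)=\bar d_y+\chi_ye_y$ for all $y$, with signs $\chi_y=\pm1$.

*Channel type.* An input is *free* if its cost is zero. At $B=0$ we may restrict to strategies that use free inputs [1, Theorem 4], and we call all of these tied. An encoder letter is *pinned* if it has exactly one free input.

The terminals $x_L,x_R$ have two free inputs, with rows $K_\pm=\bar K\pm e$. They are seen by the decoder as $y_L,y_R$. All other encoder letters are pinned. The encoder's law is $p_t=(1-t)p_0+\frac t2(\delta_{x_L}+\delta_{x_R})$, where $p_0$ is supported on pinned letters. Take $W=(O,Y)$ and $l_t=0$. Let $\nu_t$ be the law of $W$ when the terminals use uniform inputs, and fix an output $w_*$ of the form $(o,*)$.

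In both types we require that, at $t=0$, the bipartite support graph of $(X,W)$ is connected and contains every $w$. Then

$$\mathcal E(\zeta)=\mathbb E_{p_0}\mathrm{Var}(\zeta(W)\mid X)$$

vanishes only for constant $\zeta$. For a tied gadget strategy $u$, define

$$q_u(\zeta)=\begin{cases}\mathbb E\,\xi_u^2-2\,\mathbb E[\xi_u(X)\zeta(W)]-\mathcal E(\zeta)&\text{(source)},\\[2pt]\chi_L\langle e,\zeta(\cdot,y_L)\rangle+\chi_R\langle e,\zeta(\cdot,y_R)\rangle-\mathcal E(\zeta)&\text{(channel)},\end{cases}$$

where $\chi_L,\chi_R$ are the signs chosen at the terminals. Let $\mathrm{val}(u)\ge0$ be the maximum of $q_u(\zeta)$ subject to $\zeta(w_*)=0$. Set $\mathrm{val}(u)=0$ if $u$ is not tied.

Let $\Phi_t(G)$ be the value of (1) for the glued instance. For channels, $\Phi_t(G)=C_n(0)$. For sources, $\Phi_t(G)=tD_0+\Psi(G)$, where $D_0=\mathbb E\,\bar d_Y(Z)$ does not depend on $G$.

**Lemma 4.** *For every tied strategy $u'$ of the glued instance and every function $\zeta$ on its $W$-alphabet,*

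$$\frac{t^2}2\operatorname*{avg}_{ij}q_{u'|_{ij}}(\zeta|_{ij})-O(t^3)\le\Phi_t(G)\le\frac{t^2}2\max_u\operatorname*{avg}_{ij}\mathrm{val}(u|_{ij})+O(t^3).$$

*The constants depend only on the gadget and, on the left, on a bound for $\|\zeta\|_\infty$.*

The proof is in Appendix D.

## V. Examples and Discussions

### A. Distortion Measures

If $|\mathcal A|=2$, there is at most one bounded edge, so $d$ is balanced. Taking $\mathcal Z=\mathcal X$ covers every remote binary decision problem. If $|\mathcal Z|=2$, each edge direction is orthogonal to a positive vector, so $d$ is again balanced.

For binary Hamming distortion, the right side of (2) is

$$\min_{m\in[0,1]^{\mathcal Y}}\ -\sum_xp(x)\log\int_0^1\exp\Big(-s\,\mathbb P\big[\mathbb 1\{\tau\le m_Y\}\ne f(x)\mid X=x\big]\Big)d\tau .$$

For another example, let $\mathcal A$ consist of the independent sets of a bipartite graph on $\mathcal Z$, and let $d(z,a)=\mathbb 1\{z\notin a\}$. Adjacent independent sets have a connected symmetric difference [24], so the bipartition balances $d$.

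Hamming distortion on three or more letters is not balanced. Neither is absolute or squared error on $\{0,1,2\}$.

### B. Channels

Every binary-output channel is acute, with inputs ordered by $K(1|a,z)$. A binary symmetric channel with crossover probability in $(0,\frac12)$ is therefore acute but not separated. The noiseless ternary channel is separated but not acute. Hence non-causal knowledge can make the computation either harder or easier.

### C. Scope

The channel reductions use both state-dependent costs and decoder side information. We do not classify capacity without costs, or channels whose state depends on the decoder's observation. The constants $\varepsilon_0$ are not optimized. The algorithms rely on the ellipsoid method, and we make no claim about their practical speed.

## Appendix A: Proof of Lemma 3

We first prove a monotonicity claim. Let $\pi\preceq\pi'$ be positive vectors, and let $v$ be a vertex of $\mathrm{Opt}(\pi)$. Then $\mathrm{Opt}(\pi')$ has a vertex $v'\preceq v$.

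Put $\delta=\pi'-\pi\succeq0$, and let $\tau$ be the largest number in $[0,1]$ with $v\in\mathrm{Opt}(\pi+\tau\delta)$. If $\tau=1$, we are done. Otherwise $v$ does not minimize $\langle\delta,\cdot\rangle$ on this face, so an edge of the face leads to a vertex $\tilde v$ with $\langle\delta,\tilde v-v\rangle<0$. The vertices $v$ and $\tilde v$ are comparable, and $\tilde v\succeq v$ would make this inner product nonnegative. Hence $\tilde v\preceq v$. Repeat from $\tilde v$ and $\pi+\tau\delta$. The process stops because $\langle\delta,\cdot\rangle$ strictly decreases, which proves the claim.

Now let $\delta_1,\delta_2\succeq0$. The directional derivative of $h$ at $\pi>0$ along $\delta_1$ is $\min_{v\in\mathrm{Opt}(\pi)}\langle\delta_1,v\rangle$. By the claim, it does not increase when $\pi$ is replaced by $\pi+\delta_2$. Integrating along $\delta_1$ gives

$$h(\pi+\delta_1+\delta_2)+h(\pi)\le h(\pi+\delta_1)+h(\pi+\delta_2)\tag{3}$$

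when the four arguments are positive. By continuity, (3) also holds when they are nonnegative.

Finally, $h_y(\mu)=h(M\mu)$, where $(M\mu)(z)=\sum_{x:f(x)=z}p(x,y)\mu_x$. The linear map $M$ preserves the signed orders. Apply (3) with $\pi=M(\mu\wedge\mu')$, $\delta_1=M\mu-\pi$ and $\delta_2=M\mu'-\pi$. ∎

## Appendix B: Proof of Theorem 2

Denote the left side of (2) by $F(s)$.

### A. Convexity and the Converse

By (1) with constant $W$,

$$F(s)=\min_r\ -\sum_xp(x)\log\mathbb E_{U\sim r}\exp\Big(-s\sum_yp(y|x)\,d(f(x),U_y)\Big).\tag{4}$$

Fix $x$, and order every coordinate of $u$ by $d(f(x),\cdot)$. The exponential in (4) is a convex function of a sum of nondecreasing terms, so it is supermodular. By Lemma 1, $\Lambda_x(m)$ is its largest expectation over all $r$ with marginals $m$, and $\Lambda_x$ is concave. Hence $\Gamma_s$ is convex and $\min_m\Gamma_s(m)\le F(s)$ for every $d$.

### B. Achievability

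Let $d$ be balanced, and fix $m$. Define nonincreasing step densities on $(0,1)$ by

$$\rho_x(\tau)=\Lambda_x(m)^{-1}\exp\Big(-s\sum_yp(y|x)Q_{y,f(x)}(\tau)\Big).$$

Put $\mu_x(\tau)=\rho_x(1-\tau)$ if $\sigma(f(x))=1$, and $\mu_x(\tau)=\rho_x(\tau)$ otherwise. Every $\sigma(f(x))\mu_x(\tau)$ is then nondecreasing in $\tau$.

Given $X=x$, draw $T$ with density $\mu_x$. Let $U_y$ be a minimizer in the definition of $h_y(\mu(T))$. Comparing with the uniform law gives

$$I(U;X)\le I(T;X)\le\sum_xp(x)\int_0^1\rho_x\log\rho_x\,d\tau.\tag{5}$$

The distortion is $\sum_y\int_0^1h_y(\mu(\tau))\,d\tau$.

Fix $y$ and draw $A\sim m_y$. For each $x$, draw $T_x$ uniformly from the interval on which $Q_{y,f(x)}$ equals $d(f(x),A)$. Each $T_x$ is uniform on $(0,1)$. So the vector $\tilde\mu=(\rho_x(T_x))_x$ has the same marginals as $\mu(\tau)$ with uniform $\tau$. The latter vector is comonotone in the signed orders. By Lemmas 1 and 3,

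$$\begin{aligned}\int_0^1h_y(\mu(\tau))\,d\tau&\le\mathbb E\,h_y(\tilde\mu)\le\mathbb E\sum_xp(x,y)\,\tilde\mu_x\,d(f(x),A)\\&=\sum_xp(x,y)\int_0^1\rho_x\,Q_{y,f(x)}\,d\tau.\end{aligned}\tag{6}$$

Sum (6) over $y$, multiply by $s$, and add (5). By the definition of $\rho_x$, the right side is $\Gamma_s(m)$. Thus $F(s)\le\Gamma_s(m)$, which proves (2).

### C. Running Time

The integrand of $\Lambda_x$ has at most $|\mathcal Y||\mathcal A|$ pieces. Its logarithmic integral can be evaluated in polynomial time after factoring out the largest exponential. Also $0\le\Gamma_s\le s\max d$. By Lemma 2, $F(s)$ can be evaluated in polynomial time.

Subtract $\min_ad(z,a)$ from each $d(z,\cdot)$, and adjust $D$, so that the least feasible distortion is zero. Assume that $d$ is now not identically zero. Convex duality gives $R_c(D)=\sup_{s\ge0}[F(s)-sD]$, and it remains to bound $s$.

Let $\gamma$ be the least positive value of $p(y|x)d(z,a)$. For $\eta\in(0,\frac12)$, choose $s_0$ of polynomial bit length with $e^{-s_0\gamma}\le\eta/|\mathcal X|$. Let $r$ be optimal in (4) at $s_0$. Mix $(1-\eta)r$ with mass $\eta/|\mathcal X|$ on a zero-distortion strategy for each $x$.

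Passing from $s_0$ to any $s\ge s_0$ reduces each expectation in (4) by at most $e^{-s_0\gamma}$, and the added mass compensates for this. Hence $F(s)\le F(s_0)-\log(1-\eta)$. Restricting to $s\le s_0$ therefore loses at most $2\eta$. Since $F$ is concave, a second application of Lemma 2 computes $R_c(D)$. ∎

## Appendix C: Proof of Theorem 3

i) Raise two distinct coordinates $x,x'$ of $u$, and let $e,e'$ be the resulting changes in their rows. The Hessian of $-H$ at $\nu$ is $\langle\cdot,\cdot\rangle_\nu$. The mixed difference of $\phi$ is therefore

$$\sum_yp(y)p(x|y)p(x'|y)\int_0^1\!\!\int_0^1\langle e,e'\rangle_{\nu_{y,\tau,\tau'}}\,d\tau\,d\tau'\ge0,$$

where each $\nu_{y,\tau,\tau'}$ is a convex combination of rows. If zero coordinates occur, mix in a small multiple of an element of $\mathcal K$ and take the limit. Thus $\phi$ is supermodular.

For $U$ independent of $(X,Y)$, we have $I(U;O,Y)=H(O|Y)+\mathbb E\,\phi(U)$. The cost and the concave term $H(O|Y)$ depend only on the marginals $m$. Lemma 1 gives the formula and its concavity. The integrand has at most $|\mathcal X||\mathcal A|$ pieces, so Lemma 2 applies.

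ii) The component $N$ is a function of $O$, and $(N,X)$ determines the row. For every $U$,

$$I(U;O,Y)-I(U;X)\le I(U;O,Y|X)=I(U;O|X)\le I(A;O|X)=H(N|X).$$

Conversely, use $N$ as the auxiliary variable, and send a cheapest input with the row determined by $(N,X)$. This does not increase the cost, and it achieves $H(N)-I(N;X)=H(N|X)$. The objective is concave in $m$, so Lemma 2 applies. ∎

## Appendix D: Proof of Lemma 4

### A. The Upper Bound

For a gadget strategy $u$ and a vector $r\ge0$ on the gadget's $W$-alphabet, put

$$\Delta_u(t,r)=\sum_xp_t(x)e^{-l_t(x,u)}\prod_wr(w)^{p(w|u,x)}-\sum_w\nu_t(w)r(w).$$

We claim that, for a constant $C$, all small $t$ and all $r\ge0$,

$$\Delta_u(t,r)\le\Big(\frac{t^2}2\mathrm{val}(u)+Ct^3\Big)r(w_*).\tag{7}$$

Both sides are homogeneous in $r$, so first consider $r$ in the probability simplex. The AM–GM inequality gives $\Delta_u(0,r)\le0$. By connectedness, equality holds only for constant $r$. By compactness, (7) holds for small $t$ outside any fixed neighborhood of the constant vector.

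Inside such a neighborhood, rescale so that $r=e^\zeta$ and $\zeta(w_*)=0$. On this subspace $\mathcal E$ is positive definite. For tied $u$, Taylor expansion gives

$$\Delta_u(t,e^\zeta)=\frac{t^2}2q_u(\zeta/t)+O(t^3+\|\zeta\|^3).$$

Write $\zeta=t\zeta_u+\omega$, where $\zeta_u$ maximizes $q_u$. The main term equals $\frac{t^2}2\mathrm{val}(u)-\frac12\mathcal E(\omega)$, and the remainder is $O(t^3+\|\omega\|^3)$. For a small enough neighborhood, $\frac12\mathcal E(\omega)$ absorbs the cubic term in $\omega$, and (7) follows.

A source strategy that is not tied has $\mathbb E\,\xi_u>0$. Its expansion has the additional term $-t\,\mathbb E\,\xi_u$. The same argument gives $\Delta_u\le-t\,\mathbb E\,\xi_u+O(t^2)\le0$. This proves (7).

Now apply $\log v\le v-1$ to the right side of (1) for the glued instance. At a shared encoder terminal, the product over $w$ is a weighted geometric mean of the products for its incident edges. Bound it by the corresponding arithmetic mean. Since $\sum_ur(u|w)=1$ for every $w$, we obtain

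$$\Phi_t(G)\le\max_r\sum_u\operatorname*{avg}_{ij}\Delta_{u|_{ij}}\big(t,\,r(u|\cdot)|_{ij}\big).$$

All edges share $w_*$, and $r(\cdot|w_*)$ is a probability distribution. So (7) gives the upper bound.

### B. The Lower Bound

Let $-u'$ be $u'$ with all signs reversed. In (1), take $r(\pm u'|w)=\frac12(1\pm t\zeta(w))$, and $r=0$ on all other strategies.

For a source letter $x$, the logarithm in (1) equals

$$\frac{t^2}2\Big[\big(\mathbb E[\zeta|x]-\xi_{u'}(x)\big)^2-\mathbb E[\zeta^2|x]\Big]+O(t^3).$$

The same expression, with $\xi_{u'}=0$, applies to a pinned channel letter. For a channel terminal with sign $\chi$, the logarithm is $t\chi$ times the average of $\langle e,\zeta(\cdot,y)\rangle$ over its decoder letters $y$, up to $O(t^2)$. The terminals have total probability $t$. Summing over $x$ gives the bound. ∎

## Appendix E: Proof of Theorem 4

We use Harary's theorem [25]. In a signed multigraph, either some cycle has a negative product of signs, or the nodes can be signed so that each link has the product of the signs of its ends.

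We also use an elementary identity. If $c_1\cdots c_k<0$, then for fixed signs $\chi_1,\chi_{k+1}$,

$$\max_{\chi_2,\dots,\chi_k\in\{\pm1\}}\sum_{j=1}^kc_j\chi_j\chi_{j+1}=\sum_j|c_j|-2\min_j|c_j|\cdot\mathbb 1\{\chi_1=\chi_{k+1}\}.\tag{8}$$

Suppose that the largest $\mathrm{val}(u)$ with given terminal signs is $\alpha_0+\beta_0\mathbb 1\{\chi_L\ne\chi_R\}$, where $\beta_0>0$. Suppose also that the maximizing functions $\zeta$ vanish on all $W$-letters shared between edges. These functions can then be glued, and Lemma 4 gives

$$\Phi_t(G)=\frac{t^2}2\big(\alpha_0+\beta_0\,\mathrm{mc}(G)\big)+O(t^3).\tag{9}$$

In the upper bound, a terminal whose letter is not an endpoint of its optimal edge receives an arbitrary sign. This is allowed because its edges have value $0\le\alpha_0$. A small rational $t$ in (9) gives the theorem.

Below, letters are given weights, which are then normalized to probabilities.

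### A. Unbalanced Measures with Causal Information

Represent each bounded edge of $P_d$ by half the difference $e$ of its endpoints. Link $e$ to $z$, with the sign of $e(z)$, whenever $e(z)\ne0$. Since $d$ is not balanced, Harary's theorem gives edges $e_1,\dots,e_k$ and labels $z_1,\dots,z_k$ with

$$\prod_{j=1}^kc_j<0,\qquad c_j=e_j(z_j)\,e_{j+1}(z_j),\qquad e_{k+1}=e_1.$$

Choose a positive rational $\pi_j$ whose optimal face is the $j$th edge, with $\pi_{k+1}=\pi_1$. The decoder letters are $y_1,\dots,y_{k+1}$, and the terminals are $y_1$ and $y_{k+1}$. There are two kinds of encoder letters.

- For $j\le k$, a letter $x_j$ has weight 1 and label $z_j$. It is seen as $y_j$ or $y_{j+1}$, each with probability $\frac12$.
- For every $j$ and $z$, a letter with label $z$ is seen only as $y_j$. These letters bring the vector of label weights at $y_j$ to $M\pi_j$, for a large integer $M$.

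Here $W$ is constant, so $\mathrm{val}(u)=\mathbb E\,\xi_u^2$ for tied $u$. The second kind of letter contributes a constant, while

$$\xi_u(x_j)=\tfrac12\big(\chi_je_j(z_j)+\chi_{j+1}e_{j+1}(z_j)\big).$$

Thus $\mathrm{val}(u)$ is a constant plus a positive multiple of $\sum_jc_j\chi_j\chi_{j+1}$. Now (8) gives (9).

To see that (2) fails, let $G$ be a triangle, and let each $m_y$ be uniform on the endpoints of $\mathrm{Opt}(\pi_y)$. In $\Gamma_t(m)$ every $x_j$ chooses its own coupling, so each term $c_j\chi_j\chi_{j+1}$ is replaced by $|c_j|$. Hence

$$\Gamma_t(m)=tD_0-\tfrac{t^2}2(\alpha_0+\beta_0)+O(t^3).$$

For small $t$, this is less than $F(t)=tD_0-\frac{t^2}2(\alpha_0+\frac23\beta_0)+O(t^3)$.

For Theorem 1 v), note that a nontrivial $P_d$ has a bounded edge $e$. It is orthogonal to a positive vector, so there are labels with $e(z^+)>0>e(z^-)$. Use the same gadget with $k=1$, giving $x_1$ the label $z^+$ at $y_1$ and $z^-$ at $y_2$. The source-type calculations are unchanged with $f(x,y)$ in place of $f(x)$. The non-causal half of v) follows from the next subsection.

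### B. Nontrivial Measures with Non-Causal Information

Take $e,z^+,z^-$ as above, and a positive rational $\pi$ whose optimal face is this edge. The decoder letters are the terminals $y_L,y_R$, a letter $y_0$, and $*$. Fix a rational $\theta\in(0,\frac14)$.

- For each $S\in\{L,R\}$ and each $z$, a letter $x_{S,z}$ has label $z$ and weight $\pi(z)$. It is seen as $y_S$ with probability $\theta$.
- The two letters $x_{L,z^+}$ and $x_{R,z^-}$ are seen as $y_0$ with probability $\frac12$. All remaining probability of the letters $x_{S,z}$ goes to $*$.
- Further letters are seen only as $y_0$ or only as $*$. They add the label weights $M\pi^0$ to each, where $\pi^0>0$ is rational and $\mathrm{Opt}(\pi^0)$ is a vertex.

For large $M$, independent of $\theta$, both $y_0$ and $*$ have a unique optimal vertex. Both terminals have posterior proportional to $\pi$, and the support graph is connected. Let $\Omega$ be the total weight, which does not depend on $\theta$.

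For tied $u$, we have $\xi_u(x_{S,z})=\theta\chi_Se(z)$, and $\xi_u=0$ elsewhere. So $\mathbb E\,\xi_u^2$ is $\theta^2$ times a constant. Since $\langle\pi,e\rangle=0$, the terms in $\zeta(y_L)$ and $\zeta(y_R)$ cancel. For $\zeta(*)=0$ this leaves

$$\mathbb E[\xi_u(X)\zeta(Y)]=\frac{\theta}{2\Omega}(c\chi_L-c'\chi_R)\,\zeta(y_0),$$

where $c=\pi(z^+)e(z^+)>0$ and $c'=-\pi(z^-)e(z^-)>0$.

Put $g=(\pi(z^+)+\pi(z^-))/(4\Omega)$. Write each conditional variance as a sum over pairs of decoder letters. Keeping only the pair $\{y_0,*\}$ gives

$$\mathcal E(\zeta)\ge(1-2\theta)\,g\,\zeta(y_0)^2.$$

If $\zeta$ also vanishes at the terminals, then $\mathcal E(\zeta)=g\,\zeta(y_0)^2$.

Hence $\mathrm{val}(u)$, and the maximum of $q_u$ over functions that vanish on all shared letters, both equal

$$\mathbb E\,\xi_u^2+\frac{\theta^2(c\chi_L-c'\chi_R)^2}{4\Omega^2g}+O(\theta^3)=\theta^2\big(\alpha_0+\beta_0\mathbb 1\{\chi_L\ne\chi_R\}+O(\theta)\big).$$

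Here $\alpha_0$ and $\beta_0=cc'/(\Omega^2g)>0$ do not depend on $\theta$. Apply Lemma 4, choosing first $\theta$ and then $t$ small.

### C. Non-Acute Channels with Causal Information

For each state and each unordered pair of inputs with unequal rows, take a node $e$, equal to half the difference of the rows. Join $e$ and $e'$ by a positive link if $\langle e,e'\rangle_\nu>0$ for some $\nu\in\mathcal K$. Join them by a negative link if $\langle e,e'\rangle_\nu<0$ for some $\nu\in\mathcal K$.

Suppose that no cycle is negative. By Harary's theorem, the nodes can be oriented so that all these inner products are nonnegative. Let $\bar e$ be the sum of the oriented nodes, and fix $\nu_0\in\mathcal K$. Then $\langle\bar e,e\rangle_{\nu_0}>0$ for every oriented $e$. Ordering the inputs by $\langle\bar e,K(\cdot|a,z)\rangle_{\nu_0}$ shows that $K$ is acute, a contradiction.

So there are $e_1,\dots,e_k$, with $e_{k+1}=e_1$, and $\nu_1,\dots,\nu_k\in\mathcal K$ such that the numbers $c_j=\langle e_j,e_{j+1}\rangle_{\nu_j}$ have a negative product. By continuity, we may take each $\nu_j$ to be a rational mixture of rows.

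The encoder letter $x_j$, for $j\le k+1$, has the state and the two free inputs that define $e_j$. The terminals are $x_1$ and $x_{k+1}$. The decoder letter is uniform on $y_1,\dots,y_k$. Given $y_j$, the encoder sees $x_j$ or $x_{j+1}$, each with probability $t$. Otherwise it sees pinned letters whose rows average to $\nu_j$.

Under a strategy with signs $\chi$, the output law given $y_j$ is

$$\bar\nu_j+t(\chi_je_j+\chi_{j+1}e_{j+1}),$$

where $\bar\nu_j=\nu_j+O(t)$ does not depend on $\chi$. Its divergence from $\bar\nu_j$ is

$$\frac{t^2}2\big(\langle e_j,e_j\rangle_{\nu_j}+\langle e_{j+1},e_{j+1}\rangle_{\nu_j}+2c_j\chi_j\chi_{j+1}\big)+O(t^3).$$

In the glued instance, $C_c(0)$ is at most the largest average of these divergences over all strategies. Using a maximizing strategy and its opposite with equal probability achieves that value up to $O(t^3)$. By (8), $C_c(0)$ equals the right side of (9) for some $\beta_0>0$.

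### D. Non-Separated Channels with Non-Causal Information

Some state has rows $K_+\ne K_-$ in one component $\mathcal R$ of the row graph. Give the terminals these two rows, and put $e=(K_+-K_-)/2$. The decoder letters are $y_L,y_R,y_1,y_2$ and $*$. The law $p_0$ consists of the following pinned letters. A letter with two possible decoder letters is seen as each with probability $\frac12$.

- For each of $y_L,y_R,y_1,y_2$ and each row in $\mathcal R$, one letter of weight 1 has that row and is seen only there.
- One letter of weight 1 has row $K_+$ and is seen as $y_1$ or $*$.
- Four *links* have a small rational weight $\eta$. Their rows and decoder letters are

$$(K_+;y_L,y_1),\quad(K_-;y_1,y_R),\quad(K_+;y_R,y_2),\quad(K_-;y_2,y_L).$$

The support graph is connected. Write $\zeta_y=\zeta(\cdot,y)$. A letter with row $r$ that is seen as $y$ or $y'$ has conditional variance

$$\tfrac12\mathrm{Var}_r(\zeta_y)+\tfrac12\mathrm{Var}_r(\zeta_{y'})+\tfrac14\langle r,\zeta_y-\zeta_{y'}\rangle^2.\tag{10}$$

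Only one letter reaches $*$. By (10), every maximizer of $q_u$ has constant $\zeta_*$, which is zero by the normalization. The maximizers can therefore be glued. Since $\mathrm{val}$ is unchanged when both signs are reversed, it remains to prove $\mathrm{val}(+,-)>\mathrm{val}(+,+)$.

Let $\Omega$ be the total weight, and write $\Omega\mathcal E=\mathcal E_0+\eta\mathcal E_1$, where $\mathcal E_1$ comes from the links. As $e$ sums to zero, $q_u$ is unchanged by adding a constant to $\zeta$. After rescaling $\zeta$,

$$\mathrm{val}(u)/\Omega=\max_\zeta\big[\chi_L\langle e,\zeta_{y_L}\rangle+\chi_R\langle e,\zeta_{y_R}\rangle-\mathcal E_0(\zeta)-\eta\mathcal E_1(\zeta)\big].\tag{11}$$

The form $\sum_{r\in\mathcal R}\mathrm{Var}_r(\psi)$ vanishes only on constants, because $\mathcal R$ is connected. Hence $\langle e,\psi\rangle-\sum_{r\in\mathcal R}\mathrm{Var}_r(\psi)$ has a maximizer $\psi$, and $\langle e,\psi\rangle>0$.

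At $\eta=0$, the maximum in (11) is attained by the function $\zeta^0$ that equals $\chi_L\psi$ at $y_L$, $\chi_R\psi$ at $y_R$, and zero elsewhere. Its value $v_0$ does not depend on the signs. Completing the square gives

$$\begin{aligned}\mathrm{val}(u)/\Omega&=v_0-\min_\omega\big[\mathcal E_0(\omega)+\eta\mathcal E_1(\zeta^0+\omega)\big]\\&=v_0-\eta\min_{\omega\in\ker\mathcal E_0}\mathcal E_1(\zeta^0+\omega)+o(\eta).\end{aligned}$$

The last step holds because the component of a minimizer orthogonal to $\ker\mathcal E_0$ is $O(\sqrt\eta)$.

The kernel consists of functions that are constant at each decoder letter, with the same constant at $y_1$ and $*$. For such $\omega$, the variance terms of the links in (10) depend neither on $\omega$ nor on the signs. The four differences $\langle r,\zeta_y-\zeta_{y'}\rangle$, taken around the cycle of links, sum to

$$2(\chi_L+\chi_R)\langle e,\psi\rangle.$$

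The constants in $\omega$ can give these differences any values with this sum. Their least sum of squares is therefore $(\chi_L+\chi_R)^2\langle e,\psi\rangle^2$. Including the factor $\frac14$ in (10), we obtain

$$\mathrm{val}(+,-)-\mathrm{val}(+,+)=\Omega\eta\big(\langle e,\psi\rangle^2+o(1)\big)>0$$

for small $\eta$. Thus (9) holds, which completes the proofs of Theorems 4 and 1. ∎
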